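# When Can Bonferroni Bands Ignore Bias?

Claude

*Autonomous unpublished manuscript*

Eubank and Speckman (1993) noticed that the Bonferroni band about a cross-validated kernel estimator covers a smooth regression curve although it makes no allowance for bias. We ask how rough the curve can be before this fails. The setting is periodic regression with an equally spaced design, a nonnegative kernel, and iid errors with enough moments, and all limits are for a fixed nonconstant curve. We determine the maximal standardized error, to first order, for every curve with Hölder exponent above 2/5. The least Sobolev smoothness that guarantees coverage is 5/2, but typical curves need far less. Take a Gaussian Fourier series of smoothness $s\in(0,2)$, multiplied by a smooth amplitude whose ratio of peak to root mean square is $\chi$. For almost every path, coverage tends to 1 if $\chi<2s$ and to 0 if $\chi>2s$, whereas that of the Eubank–Speckman bias-corrected band always tends to 0. For these paths we also find how many Bonferroni points are needed, and we give a data-driven critical value that is sharp to first order. The Brownian bridge lies on the boundary, and there we obtain an explicit asymptotic formula for the coverage.

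KEY WORDS: Brownian bridge; Generalized cross-validation; Kernel estimators; Maximal deviation; Simultaneous inference.

## 1. INTRODUCTION

The easiest way to attach a band to a kernel smoother is to choose the bandwidth by cross-validation, disregard the bias, and apply Bonferroni's correction over the design points. Disregarding the bias makes the band too short, and treating strongly correlated estimates as separate comparisons makes it too long. This article determines which effect prevails.

Suppose that

$$y_r=\mu(t_r)+\varepsilon_r,\qquad t_r=r/n,\quad r=1,\dots,n, \tag{1}$$

where $\mu$ has period 1 and the errors are iid with mean 0 and variance $\sigma^2>0$. Extend the data periodically and put

$$\mu_\lambda(t)=\frac1{n\lambda}\sum_r y_rK\Big(\frac{t-t_r}\lambda\Big). \tag{2}$$

Here $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$, and we write $V^2=\int K^2$. Let $\hat\lambda$ minimize

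$$\operatorname{GCV}(\lambda)=n^{-1}\sum_{r=1}^n\{y_r-\mu_\lambda(t_r)\}^2\big/\{1-K(0)/n\lambda\}^2$$

over $[n^{-1}\log n,\,1/2]$. Let $\hat\sigma$ be any estimator with $\hat\sigma-\sigma=O_p(n^{-\delta})$ for some $\delta>0$. Under our assumptions, $\hat\sigma^2=(2n)^{-1}\sum(y_{r+1}-y_r)^2$ is one. With $z_m=\Phi^{-1}(1-\alpha/2m)$, the Bonferroni band is

$$\mu_{\hat\lambda}(t_r)\pm\hat\sigma Vz_n\big/\sqrt{n\hat\lambda},\qquad r=1,\dots,n. \tag{3}$$

It covers when $M_n\le z_n$, where $z_n^2\sim2\log n$ and

$$M_n=\max_r|T_{\hat\lambda}(t_r)|,\qquad T_\lambda=\sqrt{n\lambda}\,(\mu_\lambda-\mu)/(\hat\sigma V). \tag{4}$$

Eubank and Speckman (1993), hereafter ES, showed that (3) is asymptotically conservative when $\mu''$ is Hölder continuous and the errors have more than 19 moments. In that case the standardized bias is bounded. Only about $n^{1/5}$ of the $n$ comparisons are independent, and the resulting slack absorbs it.

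For rougher curves the outcome is less clear. Suppose that the bias has order $\lambda^s$. At the bandwidth minimizing mean squared error there are about $n^{1/(2s+1)}$ independent windows, and the mean squared bias is $1/(2s)$ times the variance. If the bias varied across windows like an additional normal error, we would expect

$$\frac{M_n^2}{2\log n}\approx\Big(1+\frac1{2s}\Big)\frac1{2s+1}=\frac1{2s}. \tag{5}$$

The band would then survive down to $s=1/2$, the smoothness of Brownian motion, regardless of the kernel, the noise level, and $\alpha$. We prove this for Gaussian paths and find what replaces (5) for other curves.

Most work on bands treats the bias explicitly. Knafl, Sacks, and Ylvisaker (1985) and Hall and Titterington (1988) bounded it. ES estimated it in their main proposal, as did Härdle and Marron (1991) and Cheng and Chen (2019). Hall and Horowitz (2013) kept the ordinary estimator but gave up coverage on a small fraction of the interval.

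Closer in spirit are two arguments that use the balance between bias and variance at an optimal bandwidth. Nychka (1988) treated the bias at a random design point as an extra error in order to explain the average coverage of Bayesian spline intervals. Armstrong and Kolesár (2020) showed that the optimal ratio of worst-case bias to standard deviation depends only on the rate of convergence, and derived pointwise critical values from it. Neither argument concerns the maximum over $t$.

Bands cannot adapt to unknown smoothness while covering uniformly over Hölder classes (Low 1997; Genovese and Wasserman 2008). Giné and Nickl (2010), Bull (2012), Chernozhukov, Chetverikov, and Kato (2014), and Armstrong (2021) obtained uniform coverage over self-similar functions, whose maximal bias lies between two multiples of a power of the bandwidth. They select the bandwidth through supremum norm comparisons and then undersmooth or add a bias allowance. The Gaussian paths studied here violate that self-similarity condition by a logarithmic factor. Coverage at almost every Gaussian path was considered by Cox (1993) for Bayesian balls in quadratic norms. We know of no result beyond that of ES on the asymptotic coverage of (3) itself.

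Section 2 presents a general formula for $M_n$, the threshold for Gaussian paths, and a data-driven replacement for $z_n$. Section 3 treats the Brownian boundary case, and Section 4 summarizes. Proofs are in the Appendix.

## 2. COVERAGE WITHOUT BIAS CORRECTION

Write $\|\cdot\|$ and $\|\cdot\|_2$ for the supremum and $L^2$ norms on $[0,1]$. With $K_\lambda(u)=K(u/\lambda)/\lambda$, define

$$\beta_\lambda=K_\lambda*\mu-\mu,\qquad J(\lambda)=\|\beta_\lambda\|_2^2,\qquad R_n(\lambda)=J(\lambda)+\frac{\sigma^2V^2}{n\lambda},$$

and let $R_n^*$ be the minimum of $R_n$ over $(0,1/2]$.

*Condition A.* The curve $\mu$ is nonconstant and Hölder continuous of order $\nu\le1$, $E|\varepsilon_1|^p<\infty$ for some $p>2$, and there is a $\delta_0>0$ such that $n^{-2\nu+\delta_0}\le R_n^*\le n^{-2/p-\delta_0}$ for large $n$.

Every nonconstant curve of Hölder order $\nu$ satisfies $C^{-1}\lambda^4\le J(\lambda)\le C\lambda^{2\nu}$. The lower bound comes from any one nonzero Fourier coefficient at a nonzero frequency. Hence the bounds on $R_n^*$ are automatic when $\nu>2/5$ and $p>2+1/\nu$. If $J(\lambda)\asymp\lambda^{2s}$, they reduce to $\nu>s/(2s+1)$ and $p>2+1/s$.

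Let $N$ be the largest power of 2 not exceeding $1/\lambda$, and cut $[0,1]$ into $N$ equal closed windows. Order the maxima of $|\beta_\lambda|$ over these windows as $\beta_{(1)}\ge\dots\ge\beta_{(N)}$, and set

$$\Psi_n(\lambda)=\max_{1\le j\le N}\Big\{\frac{\sqrt{n\lambda}\,\beta_{(j)}}{\sigma V}+\sqrt{2\log j}\Big\}. \tag{6}$$

The $j$th term adds a level of bias to the largest noise to be expected among $j$ windows that reach that level.

*Theorem 1.* Under Condition A, $R_n(\hat\lambda)/R_n^*$, $M_n/\Psi_n(\hat\lambda)$, and $\|T_{\hat\lambda}\|/\Psi_n(\hat\lambda)$ all tend to 1 in probability.

Cross-validation controls the root mean square of the bias, so coverage depends on how unevenly the bias is spread. One measure of this is

$$\chi_\lambda=\frac{\|\beta_\lambda\|}{\|\beta_\lambda\|_2\sqrt{2\log(1/\lambda)}}. \tag{7}$$

*Corollary.* Assume Condition A and that $J(\lambda)\asymp\lambda^{2s}$ for some $0<s\le2$.

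(a) If $\chi_\lambda\to0$ as $\lambda\to0$, then $M_n^2/(2\log n)\to1/(2s+1)$ in probability, and the coverage of (3) tends to 1.

(b) If $\chi_\lambda\to\infty$, then the coverage tends to 0.

Suppose that the errors have more than 5/2 moments. Then (a) applies to every nonconstant curve with a bounded second derivative, and to every nonconstant member of the periodic Sobolev space $H^{5/2}$. Neither index can be lowered. Indeed, (b) applies to $|\sin\pi t|^a$ for $3/2<a<2$, and this curve belongs to the Hölder class $C^a$ and to $H^q$ for all $q<a+1/2$. Roughness by itself does no harm, however. Given more than $2+1/s$ moments, (a) applies to the Weierstrass function $\sum_j2^{-js}\cos(2^{j+1}\pi t)$ for every $0<s<2$.

The usual random models of a rough curve fall between (a) and (b). Let

$$\mu=g+vX,\qquad X(t)=\sum_{k\ge1}a_k(\xi_k\cos2\pi kt+\xi_k'\sin2\pi kt), \tag{8}$$

where the $\xi_k,\xi_k'$ are independent standard normal variables, $a_k\sim k^{-s-1/2}$, and $0<s<2$. The periodic function $g$ belongs to a Hölder class of order greater than $s$. The amplitude $v$ is periodic, twice continuously differentiable, and not identically 0. Periodic Matérn processes are included. We draw $X$ once and hold it fixed, so coverage refers to the errors alone. Define

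$$\chi=\frac{\|v\|}{\|v\|_2},\qquad\theta=\frac1{2s+1}\Big(1+\frac{\chi^2}{2s}\Big). \tag{9}$$

For comparison, recall the bias-corrected band $\mu_{\hat\lambda}-b_{\hat\lambda}\pm l_\alpha$ in equation (18) of ES. Its half-length is $\{1+o_p(1)\}\hat\sigma V\{2\log(1/\hat\lambda)/n\hat\lambda\}^{1/2}$. The correction $b_\lambda(t)$ is a constant multiple of $\lambda^2(nh^3)^{-1}\sum y_rK^*((t-t_r)/h)$, where $h=\lambda^{5/7}$. The kernel $K^*$ is Lipschitz, vanishes outside $[-1,1]$, and satisfies $\int K^*=\int uK^*=0$.

*Theorem 2.* Let the errors have more than $2+1/s$ moments, and fix $c,\gamma>0$. The following hold for almost every curve (8).

(a) $\chi_\lambda\to\chi$, and $M_n^2/(2\log n)\to\theta$ in probability. Thus the coverage of (3) tends to 1 if $\chi<2s$ and to 0 if $\chi>2s$. If the bandwidth $c\hat\lambda$ is used, the conclusions about $M_n$ and coverage hold with $c^{s+1/2}\chi$ in place of $\chi$.

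(b) Let $m=\lfloor n^\gamma\rfloor$. The simultaneous coverage of the intervals $\mu_{\hat\lambda}(i/m)\pm\hat\sigma Vz_m/\sqrt{n\hat\lambda}$, $i=1,\dots,m$, tends to 1 if $\gamma>\theta$ and to 0 if $\gamma<\theta$.

(c) The coverage of the bias-corrected band tends to 0.

For constant $v$, part (a) confirms (5). In terms of the fit, (3) is valid when the number of windows $1/\hat\lambda$ grows like a power of $n$ below $\sqrt n$, and invalid for powers above it. An uneven amplitude raises the smoothness required.

Part (a) has two less obvious consequences. First, making a curve rougher can restore coverage. The band fails for $g=|\sin\pi t|^{7/4}$, but it covers $g+vX$ with $s=1$ for any constant $v\neq0$, however small. Second, there is little room for oversmoothing. Because $\max_s(2s)^{2/(2s+1)}<1.75$, the bandwidth $1.75\hat\lambda$ sends the coverage to 0 in every model (8). For smooth curves, a constant multiplier has no first-order effect.

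ES left open the choice of $m$ when Bonferroni's correction is applied to only $m$ points. Part (b) gives the exact exponent under (8). For constant $v$ it is $1/(2s)$, which always exceeds the exponent $1/(2s+1)$ obtained by counting independent windows.

Although the ES pilot bandwidth $h=\hat\lambda^{5/7}$ cannot remove the bias of a rough curve, it can measure how that bias is spread. Put $\Delta=\mu_h-\mu_{\hat\lambda}$ and

$$2\hat s=\frac{\log(n\hat\lambda)}{\log(1/\hat\lambda)},\qquad\hat\chi=\frac{\|\Delta\|}{\|\Delta\|_2\sqrt{2\log(1/h)}},\qquad\hat z^2=2\Big(1+\frac{\hat\chi^2}{2\hat s}\Big)\log\frac1{\hat\lambda}. \tag{10}$$

*Theorem 3.* For every curve in part (a) of the corollary, and for almost every curve in Theorem 2, $\|T_{\hat\lambda}\|/\hat z\to1$ in probability. Consequently, the probability that

$$\mu_{\hat\lambda}(t)\pm(1+\eta)\,\hat\sigma V\hat z\big/\sqrt{n\hat\lambda} \tag{11}$$

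contains $\mu(t)$ for all $t$ tends to 1 for each fixed $\eta>0$, and to 0 for each fixed $\eta\in(-1,0)$.

The band (11) requires no knowledge of the smoothness, scale, or amplitude of the curve. Up to the factor $1+\eta$, it is asymptotically the shortest valid band of constant width about $\mu_{\hat\lambda}$.

We end this section with a remark on moments. ES conjectured that finite variance suffices for their theorem. It does not. Take $K(0)>0$ and the nonrandom optimal bandwidth of order $n^{-1/5}$, which their theorem permits. Let the errors be symmetric with $P(|\varepsilon_1|>x)=x^{-q}$ for $x\ge1$, where $2<q<5/2$. Reversing the sign of the error of largest magnitude preserves the law of the data. It moves the center of the band at that design point by order $n^{1/q-4/5}$, which dominates the length $n^{-2/5}\sqrt{\log n}$. With probability tending to 1, at most one of the two bands covers. So the coverage is at most $1/2+o(1)$, for both the bias-corrected and the Bonferroni band.

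## 3. THE BROWNIAN CASE

Up to scale and an additive constant, a Brownian bridge is the series in (8) with $a_k=1/k$. It has $s=1/2$ and $\chi=1=2s$, so Theorem 2 does not decide whether it is covered. Define

$$U^2=2\int_0^1\Big\{\int_u^1K\Big\}^2du,\qquad c_K=\frac1{2^{3/2}\pi^{1/4}UV}.$$

*Theorem 4.* Let $\mu=g+\tau B^0$, where $\tau>0$, $B^0$ is a standard Brownian bridge, and $g$ is periodic and Hölder continuous of order greater than 1/2. Let the errors have more than four moments. Then, for almost every path,

$$\sup_{0<\alpha<1}\Big|P\{\text{(3) covers}\}-\exp\Big\{-c_K\frac\tau\sigma\sqrt\alpha\,(\log n)^{3/4}\Big\}\Big|\to0. \tag{12}$$

At a fixed level the band therefore fails for the Brownian bridge, but only by a logarithmic factor. Its coverage tends to 1 if and only if $\alpha=o\{(\log n)^{-3/2}\}$. For the Epanechnikov kernel, $U^2=33/280$ and $V^2=3/5$, so $c_K\approx.999$.

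## 4. SUMMARY AND CONCLUSIONS

Under Condition A, the first-order behavior of the uncorrected Bonferroni band is governed by the ordered biases in (6). The band covers many curves that are much too rough for the ES bias correction, including stationary Gaussian paths only slightly smoother than Brownian motion. Yet one mild singularity in an otherwise smooth curve defeats it. For the curves in Theorem 3, the correct critical value can be estimated to first order from the fit and one oversmoothed version of it.

These results hold for individual curves. Unlike the results for self-similar classes cited in Section 1, they do not assert uniform coverage. The band (11) has coverage tending to 1 rather than to a prescribed level, and we have not studied its finite sample behavior. The boundary $\chi=2s$ has been resolved only for the Brownian bridge. Boundary kernels, unequal spacing, and heteroscedastic errors remain open.

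## APPENDIX: PROOFS OF THE THEOREMS

The positive constants $C$ and $\delta$ may change from line to line and may depend on the fixed curve. Distances in $t$ are measured on the circle. We write $\hat K(x)=\int e^{ixu}K(u)\,du$, and we denote the standardized bias by

$$f_\lambda=\sqrt{n\lambda}\,\beta_\lambda/(\sigma V).$$

Let $\mathcal L=\{2^{-k-i/k}:k\ge1,\ 0\le i<k\}$, and let $\bar\lambda$ be the smallest member of $\mathcal L$ that is at least $\lambda$. Then $\lambda$ and $\bar\lambda$ have the same windows, and $\bar\lambda/\lambda=1+O(1/\log(1/\lambda))$. Also, $\sum_{\ell\in\mathcal L}\ell^\delta<\infty$ for every $\delta>0$, and $\mathcal L$ has $O(\log^2n)$ members above $1/n$.

We use Dudley's entropy bound and Borell's inequality (see Adler and Taylor 2007). The latter states that the supremum of a bounded centered Gaussian process with variance at most $w^2$ differs from its mean by more than $x$ with probability at most $2e^{-x^2/2w^2}$.

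Lemmas 1–4 give Theorem 1, and Lemma 5 supplies the properties of Gaussian paths needed for Theorem 2. The first lemma uses the comparison method of Shapiro (1968).

*Lemma 1.* For continuous periodic $\mu$, $\lambda>0$, and $1/2\le c\le2$, we have $\|\beta_{c\lambda}-\beta_\lambda\|\le C|c-1|\,\|\beta_\lambda\|$, where $C$ depends only on $K$. The same holds for $\|\cdot\|_2$.

*Proof.* Let $e$ be the unit mass at 0, and put $G(u)=\int(w-|u|)_+K(w)\,dw$. Then $G''=K-e$, so $\hat G(x)=\{1-\hat K(x)\}/x^2$. This is positive for all $x$, including $x=0$.

The measure $D_c=e+cG(\cdot/c)-K_c$ has Fourier transform $(1+x^{-2})\{1-\hat K(cx)\}$. The transform of $D_1$ has no zeros and tends to 1 at infinity. By Wiener's lemma, $D_1$ has a convolution inverse that is a finite signed measure. Comparing transforms gives

$$K_c-K=(D_c-D_1)*D_1^{-1}*(K-e).$$

Because $G$ and $K$ are Lipschitz with compact support, $D_c-D_1$ has $L^1$ norm at most $C|c-1|$. Rescale the identity by $\lambda$, convolve with $\mu$, and apply Young's inequality. ∎

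A Riemann sum approximation gives, for $1/n\le\lambda\le1/2$,

$$\|E\mu_\lambda-\mu-\beta_\lambda\|\le C\{(n\lambda)^{-1}+n^{-\nu}\}\le CR_n(\lambda)^{1/2}\{(n\lambda)^{-1/2}+n^{-\delta_0/2}\}. \tag{A.1}$$

The next lemma is a version, for rough curves, of the usual optimality property of GCV (cf. Rice 1984).

*Lemma 2.* Let $\bar\sigma^2=n^{-1}\sum\varepsilon_r^2$. Under Condition A, uniformly in $n^{-1}\log n\le\lambda\le1/2$,

$$\operatorname{GCV}(\lambda)-\bar\sigma^2=R_n(\lambda)\big[1+O_p\{n^{-\delta}+(n\lambda)^{-1/2}\}\big].$$

*Proof.* Let $S$ be the symmetric circulant smoothing matrix, with weights $w_j=K(j/n\lambda)/n\lambda$. Let $d=(S-I)\boldsymbol\mu$, where $\boldsymbol\mu$ is the vector of the $\mu(t_r)$. Each diagonal entry of $(I-S)^2$ equals $(1-w_0)^2+\sum_{j\ne0}w_j^2$. Therefore

$$(1-w_0)^2\{\operatorname{GCV}(\lambda)-\bar\sigma^2\}=n^{-1}|d|^2+\bar\sigma^2\sum_{j\neq0}w_j^2+Q_1+Q_2, \tag{A.2}$$

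where

$$Q_1=-2n^{-1}d^{\mathsf T}(I-S)\varepsilon,\qquad Q_2=n^{-1}\sum_{r\ne r'}(S^2-2S)_{rr'}\varepsilon_r\varepsilon_{r'}.$$

The functions $\beta_\lambda$ are Hölder of order $\nu$ uniformly in $\lambda$, so $n^{-1/2}|d|-J(\lambda)^{1/2}$ obeys the bound in (A.1). Next, $\sum_{j\ne0}w_j^2=V^2(n\lambda)^{-1}\{1+O(1/n\lambda)\}$, and $\bar\sigma^2-\sigma^2=O_p(n^{-\delta})$ because $p>2$. The first two terms on the right of (A.2) thus sum to $R_n(\lambda)$ with the stated relative error.

It remains to bound $Q=Q_1+Q_2$, which is absolutely continuous in $\lambda$. Let a dot denote $\lambda\,\partial/\partial\lambda$. Circulant matrices commute, so $\dot Q_1=4n^{-1}d^{\mathsf T}\dot S\varepsilon$. The matrices $S$ and $S^2-2S$, and their dotted versions, have $O(n\lambda)$ nonzero entries in each row, all of size $O(1/n\lambda)$. Hence, for almost all $\lambda$,

$$EQ^2+E\dot Q^2\le Cn^{-2}(|d|^2+\lambda^{-1})\le CR_n(\lambda)/n.$$

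On an interval $[2^{-k-1},2^{-k}]$ we have $\sup Q^2\le C\int(Q^2+\dot Q^2)\,d\lambda/\lambda$, and $R_n$ varies by a bounded factor by Lemma 1. Summing over $O(\log n)$ such intervals and using $R_n^*\ge C^{-1}n^{-4/5}$, we obtain

$$E\sup_\lambda(Q/R_n)^2\le C\log n/(nR_n^*)=O(n^{-1/5}\log n).\qquad∎$$

It follows that $R_n(\hat\lambda)/R_n^*\to1$ in probability. Thus $(n\hat\lambda)^{-1}$ and $\hat\lambda^4$ are both $O_p(n^{-2/p-\delta_0})$. With probability tending to 1, the interval

$$H_n=[\,n^{2/p-1+\delta_0/2},\ n^{-1/(4p)}\,]$$

therefore contains $\hat\lambda$, any fixed multiple of $\hat\lambda$, and $\hat\lambda^{5/7}$.

By Komlós, Major, and Tusnády (1976) and Major (1976), the errors can be constructed together with a Wiener process $W_1$ so that $\sum_{r\le k}\varepsilon_r-\sigma W_1(k)=o(k^{1/p})$ almost surely. Put $W(t)=n^{-1/2}W_1(nt)$ on $[0,1]$, and extend $W$ to have periodic increments. Define

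$$Z_\lambda(t)=\frac1{V\sqrt\lambda}\int K\Big(\frac{t-x}\lambda\Big)dW(x)=\frac1{V\sqrt\lambda}\int K'(u)W(t-\lambda u)\,du.$$

The values of $Z_\lambda$ are standard normal, and they are independent at points that are mutually at least $2\lambda$ apart.

Lévy's modulus of continuity and the identity $\int K'=0$ provide a variable $A_n=O_p(1)$ such that

$$\|Z_\lambda\|\le A_n\sqrt{\log n},\qquad|Z_\lambda(t)-Z_{\lambda'}(t')|\le A_n\sqrt{\eta\log n}, \tag{A.3}$$

whenever $1/n\le\lambda\le1/4$, $1/n\le\eta\le1/2$, and $|t-t'|+|\lambda-\lambda'|\le\eta\lambda$.

*Lemma 3.* Under Condition A, both $\|T_\lambda-f_\lambda-Z_\lambda\|$ and $\|T_\lambda\|-\max_r|T_\lambda(t_r)|$ are $O_p(n^{-\delta})(1+\|f_\lambda\|)$, uniformly in $\lambda\in H_n$.

*Proof.* Let $\Sigma(x)=\sum_{1\le r\le nx}\varepsilon_r$ on $[0,1]$, extended to have periodic increments. Then

$$\sum_r\varepsilon_rK\Big(\frac{t-t_r}\lambda\Big)=\int K'(u)\Sigma(t-\lambda u)\,du,$$

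and $\Sigma-\sigma\sqrt nW=O_p(n^{1/p})$ uniformly on $[-1,2]$. The noise, standardized by $\sigma$, therefore differs from $Z_\lambda$ by $O_p(n^{1/p}/\sqrt{n\lambda})=O_p(n^{-\delta_0/4})$.

For the bias, use (A.1) and the bound $\{n\lambda R_n(\lambda)\}^{1/2}\le C(1+\|f_\lambda\|)$. By (A.3), replacing $\sigma$ with $\hat\sigma$ produces an error of the stated size. Finally, moving $t$ to the nearest design point changes $Z_\lambda$ by at most $A_n(\log n/n\lambda)^{1/2}$ and $f_\lambda$ by at most $C\sqrt{n\lambda}\,n^{-\nu}$. Both changes are of the stated size. ∎

*Lemma 4.* (a) Fix $\eta>0$. Let $f$ and $\lambda$ be nonrandom, and let $\mathcal D$ be a nonempty, nonrandom set of points that are mutually at least $2\lambda$ apart. Except with probability $O(n^{-\delta})$, where the constants depend only on $\eta$,

$$\max_{\mathcal D}|f+Z_\lambda|\ge\min_{\mathcal D}|f|+\sqrt{2\log|\mathcal D|}-\eta\sqrt{\log n}.$$

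(b) Uniformly in $\lambda\in H_n$, $\|f_\lambda+Z_\lambda\|/\Psi_n(\lambda)\to1$ in probability.

*Proof.* For (a), multiply each $Z_\lambda(t)$ by the sign of $f(t)$, taken as 1 when $f(t)=0$. The products are independent standard normal variables. The maximum of $k$ such variables has mean at least $\sqrt{2\log k}-C$, and Borell's inequality completes the argument.

For (b), note that

$$\max\{\|f_\lambda\|,\sqrt{2\log N}\}\le\Psi_n(\lambda)\le\|f_\lambda\|+\sqrt{2\log N}, \tag{A.4}$$

and that $\log N\asymp\log n$ on $H_n$. By Lemma 1 and (A.3), replacing $\lambda$ with $\bar\lambda$ changes $\|f_\lambda+Z_\lambda\|$ and $\Psi_n(\lambda)$ by $o(\|f_\lambda\|)+O_p(1)$. It is therefore enough to show that their difference is $o_p(\sqrt{\log n})$ uniformly over $O(\log^2n)$ members of $\mathcal L$.

For the lower bound, let $j$ attain the maximum in (6). Among the $j$ windows of largest bias, at least $j/4$ have positions in the same residue class modulo 4. Apply (a) to a set containing one maximizer of $|f_\lambda|$ from each of these. This gives $\|f_\lambda+Z_\lambda\|\ge\Psi_n(\lambda)-C-\eta\sqrt{\log n}$, except with probability $O(n^{-\delta})$.

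For the upper bound, place $k\ge4$ equally spaced points in every window. At such a point in the window of rank $j$,

$$P\{|Z_\lambda(t)|>\sqrt{2\log j}+\eta\sqrt{\log n}\}\le j^{-1}n^{-\eta^2/2}.$$

These probabilities sum to $O(kn^{-\eta^2/2}\log n)$. If none of the events occurs, then (A.3) gives

$$\|f_\lambda+Z_\lambda\|\le\Psi_n(\lambda)+(\eta+A_n\sqrt{2/k})\sqrt{\log n}.$$

Take a union bound over the bandwidths and let $n\to\infty$. Then let $k\to\infty$ and $\eta\to0$. ∎

*Proof of Theorem 1 and the corollary.* The theorem follows from Lemmas 2–4 and (A.4). If $J(\lambda)\asymp\lambda^{2s}$, then $R_n(\hat\lambda)\le2R_n^*$ forces $\hat\lambda\asymp n^{-1/(2s+1)}$, and hence $\|f_{\hat\lambda}\|\asymp\chi_{\hat\lambda}\sqrt{\log n}$. The corollary now follows from (A.4). ∎

To verify the examples after the corollary, observe that $1-\hat K(x)\asymp\min(x^2,1)$. Thus $J(\lambda)\asymp\lambda^4$ for every nonconstant $\mu\in H^2$. If $\mu''$ is bounded, then $\|\beta_\lambda\|=O(\lambda^2)$. If $\mu\in H^{5/2}$ has Fourier coefficients $c_k$, then for each fixed $k_0$ the Cauchy–Schwarz inequality gives

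$$\|\beta_\lambda\|\le O(\lambda^2)+C\lambda^2\sqrt{\log(1/\lambda)}\,\Big(\sum_{|k|>k_0}|k|^5|c_k|^2\Big)^{1/2}.$$

In both cases $\chi_\lambda\to0$. For $|\sin\pi t|^a$, which belongs to $H^2$, we have $\beta_\lambda(0)\asymp\lambda^a$, so $\chi_\lambda\to\infty$. For the Weierstrass function, summing geometric series gives $\|\beta_\lambda\|\asymp\|\beta_\lambda\|_2\asymp\lambda^s$.

We turn to model (8). By Kolmogorov's continuity criterion, applied to $X'$ when $s>1$, almost every path belongs to each Hölder class of order below $s$. Put $Y_\lambda=K_\lambda*X-X$. Then

$$K_\lambda*(vX)(t)-v(t)X(t)-v(t)Y_\lambda(t)=\int K(u)\{v(t-\lambda u)-v(t)\}X(t-\lambda u)\,du.$$

On adding and subtracting $X(t)$ in the integral, we see that it is $O(\lambda^{1+\nu})$ for every $\nu<\min(s,1)$. Including the bias of $g$, we have, almost surely,

$$\|\beta_\lambda-vY_\lambda\|=O(\lambda^{s+\delta}). \tag{A.5}$$

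The process $Y_\lambda$ is stationary, with covariance $\sum_kq_k\cos2\pi kt$ at lag $t$, where

$$q_k=a_k^2k^{2s+1}\,\lambda^{2s+1}\psi(k\lambda),\qquad\psi(x)=x^{-2s-1}\{1-\hat K(2\pi x)\}^2\asymp\min(x^{3-2s},x^{-2s-1}).$$

Its variance is therefore $\rho_\lambda^2\sim C_s\lambda^{2s}$, where $C_s=\int_0^\infty\psi$. Let $\zeta_1,\dots,\zeta_N$ be the maxima of $|Y_\lambda|/\rho_\lambda$ over the windows, and let $\zeta_{(j)}$ be the $j$th largest.

The counting in the next lemma, and its use afterward, resemble the analysis of the random energy model (Derrida 1981). See also Chatterjee, Dembo, and Ding (2013) on level sets of Gaussian fields.

*Lemma 5.* Each of the following holds almost surely.

(a) $J(\lambda)\sim C_s\|v\|_2^2\lambda^{2s}$ as $\lambda\to0$.

(b) $\max_j\{\zeta_{(j)}^2+2\log j\}\le\{2+o(1)\}\log N$ as $\lambda\to0$ in $\mathcal L$.

(c) Fix $x,\eta\in(0,1)$, nonrandom bandwidths $\lambda=\lambda_n\to0$, and nonrandom sets $\mathcal D_n$ of $k_n\ge n^\delta$ points whose minimal spacing divided by $\lambda_n$ tends to infinity. Then at least $k_n^{1-x^2-o(1)}$ points of $\mathcal D_n$ satisfy $|Y_\lambda(t)|/\rho_\lambda\ge(1-\eta)x\sqrt{2\log k_n}$.

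*Proof.* (a) The variable $\|vY_\lambda\|_2^2$ has mean $\|v\|_2^2\rho_\lambda^2$. Its variance is at most

$$\|v\|^4\sum q_k^2\le\|v\|^4\rho_\lambda^2\max_k q_k\le C\lambda^{4s}(\lambda+\lambda^{4-2s}).$$

Chebyshev's inequality, the Borel–Cantelli lemma, and (A.5) prove the assertion along $\mathcal L$. Lemma 1 extends it to all $\lambda$.

(b) For $\nu<\min(s,1)$,

$$E\{Y_\lambda(t)-Y_\lambda(t')\}^2\le C|t-t'|^{2\nu}\sum k^{2\nu}q_k\le C\rho_\lambda^2(|t-t'|/\lambda)^{2\nu}.$$

Dudley's bound gives $E\zeta_j\le C$. For each $a>1$, Borell's inequality then shows that $E\exp(\zeta_j^2/2a)$ is bounded uniformly in $j$ and small $\lambda$. By Markov's inequality and Borel–Cantelli, $\sum_j\exp(\zeta_j^2/2a)\le N^a$ for all sufficiently small $\lambda\in\mathcal L$. Thus $j\exp(\zeta_{(j)}^2/2a)\le N^a$, which implies $\zeta_{(j)}^2+2\log j\le2a^2\log N$. Let $a\downarrow1$ along a sequence.

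(c) Choose a smooth $\psi_0$ with compact support in $(0,\infty)$ such that $0\le\psi_0\le(1-\eta/2)\psi$ and $\int\psi_0>(1-\eta)C_s$. For small $\lambda$ we have $q_k\ge q_k^0:=\lambda^{2s+1}\psi_0(k\lambda)$ for all $k$. Two summations by parts give

$$\Big|\sum_kq_k^0\cos2\pi kt\Big|\le C\lambda^{2s}(\lambda/t)^2,\qquad0<|t|\le1/2.$$

The covariance matrix on $\mathcal D_n$ generated by the $q_k^0$ thus has absolute off-diagonal row sums $o(\lambda^{2s})$. Its diagonal entries are asymptotic to $\lambda^{2s}\int\psi_0$. The matrix generated by the $q_k-q_k^0$ is nonnegative definite. Hence, for large $n$, the covariance matrix of $Y_\lambda/\rho_\lambda$ on $\mathcal D_n$ dominates $(1-\eta)^2I$.

This vector can therefore be represented as $1-\eta$ times a standard normal vector plus an independent vector. Given the second vector, the $k_n$ events in (c) are independent, and each has probability at least

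$$1-\Phi(x\sqrt{2\log k_n})=k_n^{-x^2-o(1)}.$$

By Chernoff's bound, their number falls below half the corresponding binomial mean with probability at most $\exp(-k_n^{1-x^2-o(1)})$. This is summable in $n$. ∎

*Proof of Theorem 2.* We use Lemma 5 countably often, and fix a path outside all the exceptional sets. For $\eta\in(0,1)$, let $\Gamma_\eta$ be an arc on which $|v|\ge(1-\eta)\|v\|$.

Lemma 5(a), Lemma 5(b) with $j=1$, and (A.5) give $\limsup\chi_\lambda\le\chi$ along $\mathcal L$. Next apply Lemma 5(c) with $\lambda_n=1/n$ and with points spaced $n^{-1}\log n$ apart in $\Gamma_\eta$. Letting $x\uparrow1$ and $\eta\downarrow0$ gives $\liminf\chi_{1/n}\ge\chi$. By Lemma 1, $\chi_\lambda\to\chi$.

Condition A holds by Lemma 5(a). Put

$$\lambda_0=\{\sigma^2V^2/(2sC_s\|v\|_2^2\,n)\}^{1/(2s+1)}.$$

As in the corollary, $\hat\lambda\asymp\lambda_0$ with probability tending to 1. Moreover, $R_n(x\lambda_0)/J(\lambda_0)\to x^{2s}+2s/x$ locally uniformly, and this limit has its only minimum at $x=1$. So $\hat\lambda/\lambda_0\to1$ in probability.

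Let $\ell=\overline{c\lambda_0}$ and $\kappa^2=c^{2s+1}\chi^2/(2s)$. By (A.5), uniformly in $t$,

$$f_\ell=\{\kappa+o(1)\}\frac v{\|v\|}\frac{Y_\ell}{\rho_\ell}+o(1). \tag{A.6}$$

The Cauchy–Schwarz inequality gives

$$\kappa\zeta_{(j)}+\sqrt{2\log j}\le\sqrt{1+\kappa^2}\,\{\zeta_{(j)}^2+2\log j\}^{1/2}.$$

By Lemma 5(b), $\Psi_n(\ell)^2\le\{2+o(1)\}(1+\kappa^2)\log(1/\ell)$. In particular, $\|f_\ell\|=O(\sqrt{\log n})$. Lemmas 1 and 3 and (A.3) then yield

$$\|T_{c\hat\lambda}-f_\ell-Z_\ell\|=o_p(\sqrt{\log n}), \tag{A.7}$$

and Lemma 4(b) yields

$$\frac{\|T_{c\hat\lambda}\|^2}{2\log n}\le\frac{1+\kappa^2}{2s+1}+o_p(1). \tag{A.8}$$

For the lower bound, put $\gamma_0=\min\{\gamma,1/(2s+1)\}$. Among the points $i/m$ in $\Gamma_\eta$, select $k_n=n^{\gamma_0+o(1)}$ that are mutually at least $\ell\log n$ apart. Apply Lemma 5(c) to these points, with $x=\kappa/\sqrt{1+\kappa^2}$. The subset it provides depends only on the fixed path, so Lemma 4(a) applies to that subset. By (A.6) and (A.7),

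$$\max_i|T_{c\hat\lambda}(i/m)|\ge\big\{(1-\eta)^2\kappa x+\sqrt{1-x^2}-o_p(1)\big\}\sqrt{2\gamma_0\log n}.$$

Since $\eta$ is arbitrary,

$$\frac{\max_iT_{c\hat\lambda}(i/m)^2}{2\log n}\ge(1+\kappa^2)\gamma_0-o_p(1). \tag{A.9}$$

Taking $\gamma=1$ in (A.9) and using (A.8) proves (a). For (b), take $c=1$ and recall that $z_m^2\sim2\gamma\log n$. If $\gamma>\theta$, coverage follows from (A.8). If $\gamma<\theta$, the constant in (A.9) equals $\min\{(1+\kappa^2)\gamma,\theta\}$, which exceeds $\gamma$.

For (c), let $h=\hat\lambda^{5/7}$. The moment conditions on $K^*$ give $\int K^*(u)\mu(t-hu)\,du=O(h^{s_1})$ uniformly in $t$, for every $s_1<s$. The bounds on discretization and noise in (A.1), (A.3), and the proof of Lemma 3 apply equally to $K^*$. They show that $(nh)^{-1}\sum y_rK^*((t-t_r)/h)$ differs from this integral by $O_p(\lambda_0^s)$, uniformly in $t$. Consequently,

$$\|b_{\hat\lambda}\|=O_p\big(\lambda_0^{(4+5s_1)/7}\big)=o_p(\lambda_0^s)$$

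for $s_1$ close to $s$, because $s<2$. Since $(n\lambda_0)^{-1/2}\asymp\lambda_0^s$, the correction changes $T_{\hat\lambda}$ by $o_p(1)$. The squared critical value of the corrected band, divided by $2\log n$, tends to $1/(2s+1)<\theta$. ∎

*Proof of Theorem 3.* Set $\chi=0$ for the curves of the corollary. In both cases, $J(\lambda)\asymp\lambda^{2s}$ and $\chi_\lambda\to\chi$. Also, in probability, $\log(1/\hat\lambda)/\log n\to1/(2s+1)$, $\hat s\to s$, and $\|T_{\hat\lambda}\|^2/(2\log n)\to\theta$. It remains to show that $\hat\chi\to\chi$.

We have $\|\mu_{\hat\lambda}-\mu\|=O_p(\hat\lambda^s\sqrt{\log n})=o_p(h^s)$. Lemma 3 and (A.3) give

$$\|\mu_h-\mu-\beta_h\|=O_p\big\{n^{-\delta}\|\beta_h\|+(\log n/nh)^{1/2}\big\}=o_p(h^s).$$

Hence $\|\Delta-\beta_h\|=o_p(\|\beta_h\|_2)$, and so $\hat\chi=\chi_h+o_p(1)$. ∎

*Proof of Theorem 4.* We first reduce $M_n$ to the maximum of a Gaussian process. Write $B^0(t)=B(t)-tB(1)$, where $B$ is a Brownian motion on $[0,1]$, independent of $W$ and extended to have periodic increments. With $F(u)=\operatorname{sgn}(u)\int_{|u|}^\infty K$,

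$$Y_\lambda(t):=K_\lambda*B^0(t)-B^0(t)=\int F\Big(\frac{x-t}\lambda\Big)dB(x),\qquad\|\beta_\lambda-\tau Y_\lambda\|=O(\lambda^{1/2+\delta}).$$

The variable $\|Y_\lambda\|_2^2$ has mean $U^2\lambda$ and variance $O(\lambda^3)$. Along $\ell_i=i^{-4}$, deviations from the mean larger than $\ell_i^{5/4}$ therefore have summable probabilities. By Lemma 1, almost surely,

$$J(\lambda)=\tau^2U^2\lambda\{1+O(\lambda^\delta)\}.$$

Condition A follows. Put $\lambda_0=\sigma V/(\tau U\sqrt n)$. As before, $\hat\lambda/\lambda_0\to1$. Lemma 2 now gives $\hat\lambda/\lambda_0+\lambda_0/\hat\lambda\le2+O_p(n^{-\delta})$, and hence $\hat\lambda/\lambda_0=1+O_p(n^{-\delta/2})$.

Let $\ell$ be the $\ell_i$ nearest to $\lambda_0$, so that $\ell/\lambda_0=1+O(n^{-1/8})$. Lévy's modulus gives $\|Y_\ell\|=O(\sqrt{\ell\log n})$. By Lemmas 1 and 3 and (A.3), for almost every path,

$$M_n=\sqrt2\,\|\Xi\|+O_p(n^{-\delta}),\qquad\Xi=2^{-1/2}\{Y_\ell/(U\sqrt\ell)+Z_\ell\}. \tag{A.10}$$

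Next we find the chance of an exceedance on a short arc, under the joint law of $B$ and $W$. For fixed $L$ and small $\ell$, the process $\Xi(\ell x)$, $0\le x\le L$, is stationary and Gaussian with covariance

$$r(x)=\frac1{2U^2}\int F(u)F(u+x)\,du+\frac1{2V^2}\int K(u)K(u+x)\,du=1-\frac{|x|}{4U^2}+O(x^2).$$

The expansion holds because $F$ is Lipschitz apart from a unit jump at 0. As $r$ has compact support, $|r(x)|<1$ for $x\ne0$.

For a continuous stationary Gaussian process with mean 0, with $r(x)=1-b|x|+o(|x|)$, and with $r(x)<1$ for $x\ne0$, the supremum over $[0,L]$ exceeds $u$ with probability asymptotic to $Lbu\varphi(u)$, where $\varphi=\Phi'$ (Pickands 1969; Leadbetter, Lindgren, and Rootzén 1983, thm. 12.2.9). The event that both $u$ and $-u$ are crossed has probability of smaller order. This follows from Borell's inequality for the differences of the process, whose variances are bounded away from 4. Thus

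$$P\Big\{\sup_{0\le t\le L\ell}|\Xi(t)|>u\Big\}\sim\frac{Lu\varphi(u)}{2U^2},\qquad u\to\infty. \tag{A.11}$$

For $\Lambda>0$ and large $i$, let $u_i>1$ solve $u_i\varphi(u_i)=2U^2\ell_i\Lambda$. We claim that, with $\ell=\ell_i$,

$$P(\|\Xi\|\le u_i\mid B)\to e^{-\Lambda}\quad\text{almost surely.} \tag{A.12}$$

Fix an integer $L\ge2$. Divide the circle into alternating long and short arcs, of lengths $L\ell$ and $2\ell$, and one remaining arc shorter than $(L+2)\ell$. Let $p_j$ be the probability, given $B$, that $|\Xi|$ exceeds $u_i$ on the $j$th long arc. Distinct long arcs involve disjoint increments of $B$ and $W$. So the exceedances are independent given $B$, and the $p_j$ are iid. By (A.11), $E\sum p_j\to\Lambda L/(L+2)$.

Let $\Xi'$ be built from the same $B$ and an independent copy of $W$. Then $Ep_j^2$ is the probability that $|\Xi|$ and $|\Xi'|$ both exceed $u_i$ on the arc. Each variable $\pm\Xi(t)\pm\Xi'(t')$ has variance at most 3. Since $u_i^2\sim2\log(1/\ell)$, Borell's inequality gives

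$$Ep_j^2\le2\exp\{-(2u_i-C)^2/6\}=\ell^{4/3+o(1)}.$$

Both $E\sum p_j^2$ and $\operatorname{var}\sum p_j$ are therefore at most $\ell^{1/3+o(1)}=i^{-4/3+o(1)}$, which is summable. Almost surely, $\sum p_j^2\to0$ and $\sum p_j\to\Lambda L/(L+2)$, and so

$$\prod_j(1-p_j)\to\exp\{-\Lambda L/(L+2)\}.$$

By the same argument, the sum of the conditional exceedance probabilities of the short arcs tends almost surely to $2\Lambda/(L+2)$. The conditional exceedance probability of the remaining arc has mean $O(\ell_i)$, so it tends to 0 almost surely. Letting $L\to\infty$ proves (A.12). Fix a path for which (A.10) holds and (A.12) holds for every rational $\Lambda$.

Finally, take $\alpha=a(\log n)^{-3/2}$ with $a>0$. Then $e^{-z_n^2/2}\sim\alpha\sqrt{\pi\log n}/n$. For any $u=z_n/\sqrt2+O(n^{-\delta/2})$, it follows that

$$\frac{u\varphi(u)}{2U^2\ell}\sim\frac{\tau\sqrt n}{2\sigma UV}\cdot\frac{\sqrt\alpha\,(\log n)^{3/4}}{\sqrt2\,\pi^{1/4}\sqrt n}=c_K\frac\tau\sigma\sqrt a.$$

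By (A.10), (A.12), and monotonicity in $u$, the coverage tends to $\exp(-c_K\tau\sqrt a/\sigma)$. The coverage is monotone in $a$, and this limit decreases continuously from 1 to 0. The convergence is therefore uniform in $a$, which is (12). ∎
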